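# Sharp Conditions for Ignoring the Boundary When Testing Nonincrease Along Solutions to Constrained Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** To show that a function is nonincreasing along a constrained differential inclusion, one usually checks a proximal inequality in the interior of the constraint set and restricts the dynamics on its boundary. We determine when the interior inequality suffices by itself. For sets that are locally epigraphs, the answer is an exact relation between the moduli of continuity of the function, the dynamics and the boundary. For unions of convex bodies and Lipschitz dynamics, the inequality suffices for all functions with modulus $\omega$ if and only if $\int_0^1 ds/\omega(s^2)=\infty$. Thus the Hölder exponent $1/2$ is enough and no smaller exponent is, even on two convex wedges sharing an edge. On a closed semialgebraic set, the inequality suffices for all Lipschitz dynamics and all continuous functions if and only if the set is epi-Lipschitz at all but finitely many boundary points.

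## 1 Introduction

### 1.1 Background

Lyapunov and barrier arguments rest on showing that a scalar function $B$ does not increase along the solutions to $\dot x\in F(x)$. On an open set, with $F$ locally Lipschitz, this is equivalent to a pointwise inequality between $F$ and the proximal subgradients of $B$ [2, Chapter 4]. Maghenem, Melis and Sanfelice [1] studied the same question for the constrained system

$$\dot x\in F(x),\qquad x\in C\subset\mathbb R^n,\tag{1}$$

whose solutions may touch $\partial C$ or move within it.

### 1.2 Motivation

Two kinds of tests appear in [1]. The first includes an inequality at boundary points. For non-Lipschitz $B$, it is proved sufficient under a hypothesis, labelled (M2), requiring all velocities to be tangent to $C$ near the boundary points from which solutions start. The second test involves only $\operatorname{int}C$. It is proved sufficient when $C$ is *pre-contractive*, meaning that nontrivial solutions starting on $\partial C$ enter $\operatorname{int}C$ at once.

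Both hypotheses restrict the directions of $F$. We ask when the interior test works with no such restriction, because of the shape of $C$ and the regularity of the data alone.

### 1.3 Contributions

We treat three classes of closed sets.

- When $C$ is locally an epigraph, and $B$, $F$, $\partial C$ have moduli $\omega$, $\mu$, $\sigma$, the criterion is $\liminf_{r\to0}\omega(r)\mu(\sigma(r))/r=0$ (Theorem 1).

- When $C$ is a countable union of convex bodies and $F$ is $\alpha$-Hölder, the criterion is the Osgood-type condition $\int_0^1ds/\omega(s^{1+\alpha})=\infty$ (Theorem 2).

- When $C$ is semialgebraic, we identify the individual sets on which the test is valid for all continuous $B$ (Theorem 3), and those on which it is valid for all locally Lipschitz $B$ (Theorem 4).

Every choice of moduli violating one of the first two criteria admits a counterexample in $\mathbb R^3$. These counterexamples also pass the boundary test of [1]. The two criteria therefore say exactly when (M2) can be dropped in these classes, which addresses a question raised in the conclusion of [1].

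**Notations and preliminaries.** We write $\mathbb B$ for the closed unit ball, $|x|_S$ for the distance from $x$ to $S$, and $T_S$, $N^P_S$ for the contingent and proximal normal cones. Recall that $\langle\xi,v\rangle\le0$ for $\xi\in N_S^P(x)$ and $v\in T_S(x)$. We have $\zeta\in\partial_PB(x)$ if $B(y)\ge B(x)+\langle\zeta,y-x\rangle-c|y-x|^2$ for some $c$ and all $y$ near $x$.

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. In particular, $\omega(r)/r$ is nonincreasing. A map *has modulus* $\omega$ if, on each compact set, the distance between its values at $x$ and $y$ is at most a constant times $\omega(|x-y|)$. For set-valued maps we use the Hausdorff distance. The letter $K$ denotes constants that may change from line to line but do not depend on the small parameters.

## 2 Constrained Differential Inclusions

The following is assumed throughout.

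**Assumption 1.** The set $C$ is closed, the function $B:C\to\mathbb R$ is continuous, and $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is continuous with nonempty compact convex values.

A *solution* to (1) is an absolutely continuous map $\phi$ from a compact interval into $C$ with $\dot\phi\in F(\phi)$ almost everywhere. Every solution is Lipschitz.

**Definition 1.** The set $C$ is *of class $\sigma$* at $p\in\partial C$ if, in suitable orthonormal coordinates, it coincides near $p$ with the epigraph of a function having modulus $\sigma$. When $\sigma(r)=r$, it is *epi-Lipschitz* at $p$. We denote by $\Sigma(C)$ the set of boundary points where $C$ is not epi-Lipschitz.

## 3 Problem Statement, Application, and Existing Results

We compare the property

$(\star)$ $\ B\circ\phi$ is nonincreasing for every solution $\phi$ to (1)

with the interior inequality

$$\langle\zeta,v\rangle\le0\qquad\forall\zeta\in\partial_PB(x),\quad\forall v\in F(x),\quad\forall x\in\operatorname{int}C.\tag{2}$$

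**Problem 1.** For which sets $C$, and which regularity of $F$ and $B$, is (2) always equivalent to $(\star)$?

Let $E:=\{(x,r):x\in C,\ r\ge B(x)\}$. The boundary test of [1], imposed here at every point of $C$, is

$$\langle\zeta,v\rangle\le0\qquad\forall(\zeta,a)\in N^P_E(x,B(x)),\quad\forall v\in F(x)\cap T_C(x),\quad\forall x\in C.\tag{3}$$

Condition (3) implies (2).

### 3.1 Motivational Application

In safety analysis, a barrier function must be nonincreasing on what remains of the flow set after the interior of a safe region is removed [1, Section 3.1]. This remainder is often nonconvex. It may have cusps or edges where two boundaries meet, and solutions may slide along them. A positive answer to Problem 1 removes all boundary computations from the verification.

### 3.2 Existing Results

One implication is known [1, Corollary 1].

**Lemma 1.** *If $B$ is nonincreasing along the solutions contained in $\operatorname{int}C$, then (2) holds. In particular, $(\star)\Rightarrow(2)$.*

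*Proof.* Let $x\in\operatorname{int}C$, $v\in F(x)$ and $\zeta\in\partial_PB(x)$. The projection of $v$ onto $F(y)$ is continuous in $y$. Peano's theorem thus gives a solution with $\phi(0)=x$ and $\dot\phi(0)=v$. For small $t>0$, we get $0\ge B(\phi(t))-B(x)\ge t\langle\zeta,v\rangle+o(t)$. ∎

Apart from [1], the work closest to the converse comes from Hamilton–Jacobi theory.

- Crandall and Newcomb [3] identify boundary points to which an interior viscosity equation extends.

- Soner's comparison argument [4] translates points into an interior cone. The case of Theorem 1 in which $F$ and $\partial C$ are both Lipschitz is essentially this argument, and we do not claim it as new.

- Inward pointing conditions allow constrained solutions to be approximated by interior ones [5]. Convexity assumptions can replace these conditions [6].

- Stratified theories [7, 8, 9] impose inequalities on lower-dimensional strata, together with structural hypotheses on the dynamics. Solutions that cross strata infinitely often are a central difficulty in [8].

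We also use two classical devices: inf-convolution [10], and the Baire category argument of Denjoy integration [11]. To our knowledge, the exact criterion of Theorem 1 and Theorems 2–4 are new.

## 4 Challenges at the Boundary

The interior test can fail for two different reasons. First, the interior may be too thin.

**Example 1.** In the coordinates $(t,y,z)$, let

$$C=\{z\ge\sqrt{|y|}\},\qquad F=\{(1,z,0)\},\qquad B=t-y/z-\sqrt z,$$

with $B(t,0,0)=t$. The function $B$ is continuous on $C$ and constant along all solutions with $z>0$. It increases along the solution $(t,0,0)$.

Second, the interior may be thick everywhere, but in incompatible directions. The set $\{x\in\mathbb R^3:x_2x_3\ge0\}$ consists of two convex wedges. A solution can pass between them on a Cantor set of times, and $B$ can grow on that set alone. This is constructed in Theorem 2.

The next lemma will show that (3) detects neither failure.

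**Lemma 2.** *Let $F=\{f\}$. Then (3) holds if, at each $x\in C$, one of the following is true:*

*(a) $B$ has a Lipschitz extension near $x$ whose derivative at $x$ in the direction $f(x)$ is zero.*

*(b) There exist $x_k\in C$ and $s_k\downarrow0$ with $(x_k-x)/s_k\to f(x)$ and $B(x_k)\le B(x)$.*

*Proof.* Suppose $f(x)\in T_C(x)$. In case (a), every sequence $x_k\in C$ with $(x_k-x)/s_k\to f(x)$ and $s_k\downarrow0$ satisfies $B(x_k)=B(x)+o(s_k)$. Hence, in both cases, $(f(x),0)\in T_E(x,B(x))$. This gives (3). ∎

## 5 Main Results

All the positive results rely on an estimate along approximate solutions that keep away from $\partial C$.

**Lemma 3.** *Suppose that (2) holds and that $B$ and $F$ have moduli $\omega$ and $\mu$ on a compact set $X\subset C$. There exists $K$ such that, for every $\rho>0$ and every Lipschitz curve $\psi$ on $[a,b]$ with $\psi([a,b])+\rho\mathbb B\subset X$,*

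$$B(\psi(b))-B(\psi(a))\le K\omega(\rho)\left[1+\frac1\rho\int_a^b\Big(|\dot\psi(t)|_{F(\psi(t))}+\mu(\rho)\Big)dt\right].$$

*Proof.* Let $L\ge1$ be a constant for both moduli on $X$. Put $\lambda:=2L\omega(\rho)/\rho^2$ and

$$m(t):=\min_{z\in X}\{B(z)+\lambda|z-\psi(t)|^2\}.$$

The function $m$ is Lipschitz. A minimizer $z$ at distance $d$ from $\psi(t)$ satisfies $\lambda d^2\le L\omega(d)$. This forces $d<\rho$, because $\omega(d)\le\omega(\rho)d^2/\rho^2$ for $d\ge\rho$. Consequently,

$$z\in\operatorname{int}C,\qquad\zeta:=2\lambda(\psi(t)-z)\in\partial_PB(z),\qquad 0\le B(\psi(t))-m(t)\le L\omega(\rho).$$

The function $\tau\mapsto B(z)+\lambda|z-\psi(\tau)|^2$ touches $m$ from above at $t$. So, for almost all $t$, condition (2) yields

$$\dot m(t)=\langle\zeta,\dot\psi(t)\rangle\le|\zeta|\,|\dot\psi(t)|_{F(z)}\le2\lambda\rho\Big(|\dot\psi(t)|_{F(\psi(t))}+L\mu(\rho)\Big).$$

Integrating completes the proof. ∎

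### 5.1 When $C$ Is Locally an Epigraph

Given moduli $\omega,\mu,\sigma$, consider the condition

$$\liminf_{r\to0^+}\frac{\omega(r)\,\mu(\sigma(r))}{r}=0.\tag{4}$$

**Theorem 1.**

1. *Suppose that (4) holds. Let $B$ and $F$ have moduli $\omega$ and $\mu$, and let $C$ be of class $\sigma$ at all but countably many boundary points. Then $(\star)\Leftrightarrow(2)$.*
2. *Suppose that (4) fails and $n\ge3$. There exist a set $C$ of class $\sigma$ at every boundary point, a single-valued $F$ with modulus $\mu$, and a function $B$ with modulus $\omega$, such that (2) and (3) hold and $(\star)$ fails.*

*Proof of item 1.* Assume (2), let $\phi$ be a solution, and put $h:=B\circ\phi$. Suppose that $p=\phi(t_0)$ is an interior point or a point of class $\sigma$. Since $\rho\le K\sigma(\rho)$ for small $\rho$, there exist a vector $\nu$ and a neighborhood $U$ of $p$ such that

$$x+\sigma(\rho)\nu+\rho\mathbb B\subset C\qquad\text{for all }x\in C\cap U\text{ and all small }\rho.$$

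Let $\phi([a,b])\subset U$ and $\psi:=\phi+\sigma(\rho)\nu$. Then $|\dot\psi|_{F(\psi)}+\mu(\rho)\le K\mu(\sigma(\rho))$, and Lemma 3 gives

$$B(\psi(b))-B(\psi(a))\le K\omega(\rho)+K\omega(\rho)\mu(\sigma(\rho))/\rho.$$

Letting $\rho\to0$ along a sequence realizing (4) gives $h(b)\le h(a)$. Thus $h$ is nonincreasing near $t_0$.

Now suppose that $h(t_1)<h(t_2)$ with $t_1<t_2$. Choose $c\in(h(t_1),h(t_2))$ different from the countably many values of $B$ at the exceptional points. Let $t_0$ be the last time in $[t_1,t_2]$ at which $h=c$. Then $h>c$ on $(t_0,t_2]$, although $h$ is nonincreasing near $t_0$. This is a contradiction.

*Proof of item 2.* We take $n=3$; further coordinates can be added with zero dynamics. Put $m:=\mu\circ\sigma$. Since (4) fails, $r/m(r)\le K\omega(r)$ on each bounded interval. Define

$$C:=\{(t,y,z):z\ge\sigma(|y|)\},\qquad f:=(1,\mu(|z|),0),\qquad B:=t-G(y,z)-\omega(z),$$

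where $G(y,z):=y/\mu(z)$ and $G(0,0):=0$.

To see that $G$ has modulus $\omega$, work in a bounded part of $C$. There, $|G|\le|y|/m(|y|)\le K\omega(|y|)$ for $y\ne0$. Take $(y,z)$ and $(y',z')$ at distance $d>0$, with $z\ge z'$. If $|y|,|y'|\le2d$, the preceding bound suffices. Otherwise $|y|,|y'|\ge d$. Using $\mu(z)/\mu(z')\le z/z'$, we obtain

$$|G(y,z)-G(y',z')|\le\frac d{\mu(z)}\left(1+\frac{|y'|}{z'}\right)\le\frac d{m(d)}\left(1+\frac{|y'|}{\sigma(|y'|)}\right)\le K\omega(d).$$

Where $z>0$, case (a) of Lemma 2 applies. At $x=(t,0,0)$, case (b) applies to the points $(t+\omega(r),0,r)$ with $s=\omega(r)$, because $r/\omega(r)\le Km(r)\to0$. Hence (3) holds. However, $B$ increases along the solution $(t,0,0)$. ∎

**Remark 1.** If $F$, $B$, $\partial C$ are Hölder with exponents $\alpha,\beta,\gamma$, then (4) reads $\beta+\alpha\gamma>1$. Moreover, the proof of item 1 is local, and a continuous map has a modulus on each compact set. So $(\star)\Leftrightarrow(2)$ in both of the following cases:

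- $F$ is locally Lipschitz, $\Sigma(C)$ is countable, and $B$ is merely continuous.
- $B$ is locally Lipschitz, $C$ is locally the epigraph of a continuous function, and $F$ is merely continuous.

### 5.2 When $C$ Is a Union of Convex Bodies

We work under a slightly more general hypothesis.

**Assumption 2.** The set $C$ is a countable union of compact sets $S$, each of which is a singleton or has both of the following properties:

(U1) For some $\nu\in\mathbb R^n$, we have $S+\varepsilon(\nu+\mathbb B)\subset C$ for all small $\varepsilon>0$.

(U2) For some $K$, we have $|x|_S\le K|p-q|^2$ whenever $p,q\in S$ and $x\in\operatorname{co}\{p,q\}$.

This holds for every closed countable union of compact convex sets with nonempty interiors. Indeed, if such a set $D$ contains $x_0+2r\mathbb B$, then $S=D\cap(p+r\mathbb B)$ satisfies (U1) with $\nu=(x_0-p)/r$. It also holds for finite unions of closed $C^{1,1}$ domains, using interior balls and boundary patches that are graphs over balls.

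For $\alpha\in(0,1]$ and a modulus $\omega$, consider the condition

$$\int_0^1\frac{ds}{\omega(s^{1+\alpha})}=\infty.\tag{5}$$

**Theorem 2.**

1. *Suppose that (5) and Assumption 2 hold. Let $F$ be locally $\alpha$-Hölder and let $B$ have modulus $\omega$. Then $(\star)\Leftrightarrow(2)$.*
2. *Suppose that (5) fails, and let $C=\{x\in\mathbb R^n:x_2x_3\ge0\}$ with $n\ge3$. There exist a single-valued $\alpha$-Hölder $F$ and a function $B$ with modulus $\omega$ such that (2) and (3) hold and $(\star)$ fails.*

*Proof of item 1.* Assume (2), and suppose that $h=B\circ\phi$ is not nonincreasing for some solution $\phi$. Apply Lemma 4 in the Appendix to the sets $\phi^{-1}(S)$. It gives a piece $S$ and a compact set $P$ with $\phi(P)\subset S$, whose endpoints $a<b$ satisfy

$$\delta:=h(b)-h(a)>0.$$

Moreover, $h$ is nonincreasing on each *gap*, that is, on each component of $[a,b]\setminus P$. Since $\delta>0$, the set $S$ is not a singleton. Let $g_i$ be the lengths of the gaps, so that $\sum_ig_i\le b-a$.

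Let $\bar\phi$ equal $\phi$ on $P$ and interpolate affinely across each gap. It is Lipschitz, and $\dot{\bar\phi}=\dot\phi\in F(\bar\phi)$ almost everywhere on $P$. If $t$ and $\tau$ lie in the $i$th gap, then $|\phi(\tau)-\bar\phi(t)|\le Kg_i$. Hence $\dot\phi(\tau)$ lies, for almost all such $\tau$, in the convex set $F(\bar\phi(t))+Kg_i^\alpha\mathbb B$. Averaging over $\tau$ and using (U2), we get, on that gap,

$$|\dot{\bar\phi}(t)|_{F(\bar\phi(t))}\le Kg_i^\alpha,\qquad|\bar\phi(t)|_S\le K_0g_i^2.\tag{6}$$

Fix a small $s>0$ and put $\rho:=s^{1+\alpha}$. Remove from $[a,b]$ the $N(s)$ gaps longer than $s$. This leaves $N(s)+1$ compact intervals, possibly degenerate, with endpoints in $P$. On them, define

$$\psi:=\bar\phi+(K_0+1)\rho\,\nu.$$

Since $s^2\le\rho$, (6) and (U1) give $\psi(t)+\rho\mathbb B\subset C$. The translation changes the distance from the velocity to $F$ by at most $K\rho^\alpha$. It changes $B$ at each endpoint by at most $K\omega(\rho)$.

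Apply Lemma 3 on each remaining interval and add the estimates. As $h$ does not increase across the removed gaps,

$$\delta\le K\omega(\rho)\Big[N(s)+1+\rho^{-1}\sum_{g_i\le s}g_i^{1+\alpha}+\rho^{\alpha-1}\Big].$$

Equivalently, for all small $s$,

$$\frac{\delta}{K\,\omega(s^{1+\alpha})}\le1+s^{\alpha^2-1}+\sum_i\min\{1,(g_i/s)^{1+\alpha}\}.$$

The $i$th summand has integral $(1+1/\alpha)g_i$ over $(0,\infty)$. The right-hand side is therefore integrable near $0$, contradicting (5).

*Proof of item 2.* Again it suffices to take $n=3$. Write $x=(t,y)$ and $C=\mathbb R\times Q$, where $Q:=\{y\in\mathbb R^2:y_1y_2\ge0\}$.

*Step 1: a Cantor function.* Normalize $\omega(1)=1$. For $k\ge0$, put

$$r_k:=\omega^{-1}(2^{-k}),\qquad g_k:=r_k^{1/(1+\alpha)}.$$

Then $r_k\le g_k$, and concavity gives $r_{k+1}\le r_k/2$. Also $\sum_{k:\,g_k\ge s}2^k\le2/\omega(s^{1+\alpha})$ for $0<s\le1$. Integrating, and using the failure of (5), we find $\sum_k2^kg_k<\infty$.

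Let $D_k:=\{(2i-1)2^{-k-1}:1\le i\le2^k\}$. For $d\in D_k$, define

$$a_d:=\sum_{l\ge0}g_l\,\#\{d'\in D_l:d'<d\},\qquad I_d:=(a_d,a_d+g_k).$$

These intervals lie in a bounded set, are disjoint, and are ordered like their indices. Let $h(t):=\sup\{d:a_d\le t\}$, with $\sup\emptyset=0$. This function is nondecreasing and equals $d$ on $I_d$. It is continuous, because its range is dense in $[0,1]$. Moreover,

$$h(t+g_k)\le h(t)+2^{-k}.\tag{7}$$

Otherwise, some $d\in D_k$ would lie strictly between these two values of $h$, and the closure of $I_d$ would lie in $(t,t+g_k)$.

*Step 2: the dynamics.* Let $(u_j,p_j)$, $j=1,\dots,4$, be the pairs $(\pm e_1,\mp3e_2)$ and $(\pm e_2,\mp3e_1)$. Then

$$|w|\le2r_k\ \text{ and }\ \langle u_j,w\rangle>0\quad\Longrightarrow\quad r_kp_j+w\notin Q.\tag{8}$$

Choose a smooth curve $\Gamma:\mathbb R\to\mathbb R^2$, supported in $(0,1)$ and taking values on the coordinate axes, that equals $p_j$ on some open interval $J_j$ for each $j$. Set

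$$q(t):=\sum_k\sum_{d\in D_k}r_k\,\Gamma\Big(\frac{t-a_d}{g_k}\Big),\qquad f(t,y):=(1,\dot q(t)).$$

The summands have disjoint supports. Their derivatives are $O(g_k^\alpha)$ and are uniformly $\alpha$-Hölder. Thus $q$ is $C^1$ and $f$ is $\alpha$-Hölder. The curve $\phi(t):=(t,q(t))$ is an integral curve of $f$ contained in $C$. In the bi-Lipschitz coordinates $(t,w)$, where $w:=y-q(t)$, the dynamics are $\dot t=1$, $\dot w=0$.

*Step 3: the function.* Let $b_j$ be a smooth nondecreasing function going from $0$ to $1$, with derivative supported in $J_j$. Put

$$h_{kj}(t):=2^{-k}\sum_{d\in D_k}b_j\Big(\frac{t-a_d}{g_k}\Big).$$

For $d\in D_k$, this function rises from $d-2^{-k-1}$ to $d+2^{-k-1}$ across $I_d$, and it is constant between these intervals. Hence

$$|h_{kj}-h|\le2^{-k},\qquad|\dot h_{kj}|\le K2^{-k}/g_k,\qquad\dot h_{kj}(t)\ne0\ \Rightarrow\ q(t)=r_kp_j.\tag{9}$$

Let $\kappa$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $w\neq0$, define

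$$\chi_{kj}(w):=\Big[\kappa\Big(\frac{|w|}{r_k}\Big)-\kappa\Big(\frac{|w|}{r_{k+1}}\Big)\Big]\frac{\max\{\langle u_j,w\rangle,0\}^2}{|w|^2}.$$

These functions are nonnegative and $C^1$, they sum to $\kappa(|w|)$, and $|\nabla\chi_{kj}|\le K/|w|$. At most twelve of their supports contain a given point. On the support of $\chi_{kj}$ we have $r_{k+1}\le|w|\le2r_k$, so $2^{-k}\le2\omega(|w|)$ and $g_k\ge|w|/2$.

Define

$$W(t,w):=\sum_{k,j}\chi_{kj}(w)h_{kj}(t)\quad(w\ne0),\qquad W(t,0):=h(t).$$

For $w\ne0$, we have

$$|W(t,w)-h(t)|\le K_1\omega(|w|),\qquad|\nabla W(t,w)|\le K\omega(|w|)/|w|.\tag{10}$$

For $|w|<1$, these bounds follow from (9), since $\sum\chi_{kj}=1$ and $\nabla_wW=\sum(h_{kj}-h)\nabla\chi_{kj}$. For $|w|\ge1$, they hold because $W$ and $\nabla W$ are bounded there and vanish for $|w|\ge2$.

The function $W$ has modulus $\omega$. Indeed, take $(t,w)$ and $(t',w')$ at distance $\ell$. If $\max\{|w|,|w'|\}\ge2\ell$, integrate the gradient bound along the segment joining them. Otherwise, choose $w^*$ with $|w^*|=\ell$. The first bound in (10) replaces $w$ and $w'$ by $w^*$ at a cost $K\omega(\ell)$, and the second compares $(t,w^*)$ with $(t',w^*)$. It follows that

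$$B:=W(t,w)-(K_1+1)\,\omega(|w|)$$

has modulus $\omega$.

*Step 4: verification.* At every point of $C$ with $w\ne0$, (8) and (9) give $\partial_tW=0$. So case (a) of Lemma 2 applies there.

At $x=\phi(t)$, choose $w_k$ with $|w_k|=r_k$ in a quadrant of $Q$ containing $q(t+g_k)$. Put $x_k:=\phi(t+g_k)+(0,w_k)\in C$. Since $r_k/g_k\to0$, we have $(x_k-x)/g_k\to f(x)$. By (10) and (7),

$$B(x_k)\le h(t+g_k)-2^{-k}\le h(t)=B(x).$$

So case (b) applies, and (3) holds. However, $B\circ\phi=h$ rises from $0$ to $1$. ∎

**Remark 2.** For Lipschitz dynamics, a modulus equal to $\sqrt r\,\log(1/r)$ near $0$ satisfies (5), while $\sqrt r\,\log^{1+\varepsilon}(1/r)$ does not for any $\varepsilon>0$.

**Remark 3.** In item 2 with $\alpha=1$, Remark 1 shows that $B$ is nonincreasing along every solution confined to either wedge. Thus nonincrease on two closed convex sets does not imply nonincrease on their union, even when $F$ is a Lipschitz vector field and $B$ is Hölder of every exponent below $1/2$.

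### 5.3 When $C$ Is Semialgebraic and $B$ Is Continuous

Theorems 1 and 2 are exact over classes of sets. The next result is exact for each individual set.

**Theorem 3.** *For a closed semialgebraic set $C$, the following are equivalent:*

1. *$\Sigma(C)$ is finite.*
2. *$(\star)\Leftrightarrow(2)$ for every locally Lipschitz $F$ and every continuous $B$.*
3. *$(\star)\Leftrightarrow(2)$ for every single-valued locally Lipschitz $F$ and every continuous $B$.*

*Proof.* Item 1 implies item 2 by Remark 1, and item 2 implies item 3. Suppose that $\Sigma(C)$ is infinite, so that $n\ge2$. We construct a counterexample to item 3.

*Step 1: a curve that meets conflicting normals.* Use the sets $\mathcal N$ and $\Lambda(x)$ of Lemma 5. By that lemma and Carathéodory's theorem, $\Sigma(C)$ is semialgebraic. Its projection on some coordinate axis, say the first, contains an interval $I$. Semialgebraic choice gives, for $t\in I$, a point $p(t)\in\Sigma(C)$ with $p_1(t)=t$, and vectors $\eta_0(t),\dots,\eta_n(t)\in\Lambda(p(t))$, such that

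$$\sum_{i=0}^n\lambda_i(t)\eta_i(t)=0\qquad\text{for some }\lambda_i(t)\ge0\text{ with }\lambda_0(t)>0.\tag{11}$$

For $0<s<1$, choose semialgebraically a pair $(x_i(t,s),\xi_i(t,s))\in\mathcal N$ within distance $s$ of $(p(t),\eta_i(t))$.

Apply Lemma 6 to the maps $x_i-p$, and shrink $I$ to a compact interval. We may then assume that $p$ and the $\eta_i$ are analytic, and that $X_i(t,s):=x_i(t,s^N)$ extends analytically to $I\times[0,s_0]$ for some $N$ and $s_0\in(0,1)$. Necessarily, $X_i(t,0)=p(t)$.

Let $Z\subset\operatorname{int}I$ be an affine copy of the middle-thirds Cantor set, and enumerate its gaps by $j\ge1$. In the $j$th gap, choose nonzero smooth bumps $s_{0j},\dots,s_{nj}$ with disjoint compact supports and $0\le s_{ij}\le2^{-j}s_0$. Set

$$\phi(t):=p(t)+\sum_{i,j}\big[X_i(t,s_{ij}(t))-p(t)\big].$$

By scaling the bumps down, we make the sum of the $C^2$ norms of the bracketed terms less than $1/2$. Then $\phi$ is a $C^2$ curve in $C$, with $\dot\phi_1>1/2$ and $\phi=p$ on $Z$. Every point of $Z$ is a limit of gaps with $j\to\infty$. Thus, for each $t\in Z$ and each $i$,

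$$\text{there exist }t_k\to t\text{ and }\xi_k\in N_C^P(\phi(t_k))\text{ with }\xi_k\to\eta_i(t).\tag{12}$$

*Step 2: the dynamics.* Let $Y:=\{0\}\times\mathbb R^{n-1}$ and fix $t_0\in Z$. Since $\pm\dot\phi\in T_C(\phi)$ on $\operatorname{int}I$, (12) gives $\eta_0(t_0)\perp\dot\phi(t_0)$. As $\dot\phi(t_0)\notin Y$, the unit vector $\eta_0(t_0)$ is not orthogonal to $Y$. So there exist $e\in Y$ and an open interval $I_0\subset I$ around $t_0$ such that

$$\langle\eta_0(t),e\rangle>|\dot\eta_0(t)|\qquad\forall t\in I_0.\tag{13}$$

Extend $\phi$ to a $C^2$ curve on $\mathbb R$ with $\dot\phi_1\ge1/4$. The map $(t,w)\mapsto\phi(t)+w$ is a $C^2$ diffeomorphism from $\mathbb R\times Y$ onto $\mathbb R^n$. Hence

$$f(\phi(t)+w):=\dot\phi(t)+|w|e$$

defines a locally Lipschitz vector field.

For $y\in Y$, let $w(t;y)$ solve $\dot w=|w|e$ with $w(t_0;y)=y$. This solution is global and positively homogeneous in $y$, and it never vanishes if $y\ne0$. The integral curves of $f$ are $\phi_y(t):=\phi(t)+w(t;y)$. The map $(t,y)\mapsto\phi_y(t)$ is a homeomorphism onto $\mathbb R^n$.

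*Step 3: nearby integral curves leave $C$.* Let $J\subset I_0$ be an open interval containing two points of $Z$. We claim that $\phi_y(J)\not\subset C$ for all sufficiently small $y\ne0$.

Otherwise, there are nonzero $y_m\to0$ with $\phi_{y_m}(J)\subset C$ and $y_m/|y_m|\to y^*$. Put $u(t):=w(t;y^*)$. By homogeneity, $u(t)\in T_C(\phi(t))$ on $J$. By (12), $\langle\eta_i,u\rangle\le0$ on $Z\cap J$ for all $i$. Then (11) forces $\langle\eta_0,u\rangle=0$ on $Z\cap J$. But (13) gives

$$\frac d{dt}\langle\eta_0,u\rangle\ge\big(\langle\eta_0,e\rangle-|\dot\eta_0|\big)|u|>0\quad\text{on }J,$$

so this function cannot vanish twice. The claim follows.

*Step 4: the function.* Choose a smaller copy $Z_0\subset Z\cap I_0$ of the Cantor set, and let $h:\mathbb R\to[0,1]$ be its Cantor function. Put $J_{ki}:=\{t:(i-1)/k<h(t)<i/k\}$ for $1\le i\le k$. By Step 3, there is a strictly decreasing sequence $\delta_k\to0$ such that

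$$H_k(t,y):=\frac1k\sum_{i=1}^k\frac{\int_{J_{ki}\cap(-\infty,t]}|\phi_y(\tau)|_C\,d\tau}{\int_{J_{ki}}|\phi_y(\tau)|_C\,d\tau}$$

is well defined and continuous for $0<|y|<\delta_k$. We have $|H_k-h|\le1/k$. Moreover, $H_k(\cdot,y)$ is constant on every interval on which $\phi_y$ stays in $C$.

Let $\chi_k$ be the piecewise affine hat function with support $[\delta_{k+3},\delta_{k+1}]$ and value $1$ at $\delta_{k+2}$. These functions sum to $1$ on $(0,\delta_3]$. Define

$$B(\phi_y(t)):=\sum_{k\ge1}\chi_k(|y|)H_k(t,y)\quad(y\ne0),\qquad B(\phi(t)):=h(t).$$

As $y\to0$, the sum tends to $h$ uniformly, so $B$ is continuous. It is constant along every solution contained in $\operatorname{int}C$. For $y=0$, this holds because $\phi(Z_0)\subset\partial C$. Lemma 1 now gives (2), whereas $B\circ\phi$ rises from $0$ to $1$ on $I$. ∎

**Example 2.** By Theorem 3, the boundary can be ignored for all locally Lipschitz $F$ and all continuous $B$ on two cubes meeting at a vertex, and on the pointed cusp $\{z\ge0,\ x^2+y^2\le z^4\}$. It cannot be ignored on two cubes meeting along an edge.

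### 5.4 When $C$ Is Semialgebraic and $B$ Is Hölder or Lipschitz

**Theorem 4.** *Let $C$ be closed and semialgebraic, and put $R:=C\setminus\operatorname{cl}(\operatorname{int}C)$.*

1. *If $R$ is finite, there exists $\beta<1$, depending only on $C$, such that $(\star)\Leftrightarrow(2)$ for every locally Lipschitz $F$ and every locally $\beta$-Hölder $B$.*
2. *If $R$ is infinite, there exist a smooth vector field and a smooth $B$ for which (2) holds and $(\star)$ fails.*

*Proof of item 1.* We first show that, for some integer $N\ge1$, the set $C$ is a countable union of singletons and of sets $S=X(D\times\{0\})$ of the following kind:

- $D$ is a closed ball in a coordinate subspace, and $X$ is analytic near $D\times\{0\}$.
- The coordinate projection of $X(u,0)$ is $u$.
- $X(D\times\{s\})+s^N\mathbb B\subset C$ for all small $s>0$.

Decompose $\operatorname{cl}(\operatorname{int}C)$ into finitely many points and analytic semialgebraic graphs $p(A)$, with $A$ open in a coordinate subspace. For each graph, choose semialgebraically $x(u,s)$ and $r(u,s)\in(0,1)$ such that $|x(u,s)-p(u)|\le s$ and $x(u,s)+r(u,s)\mathbb B\subset C$.

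By Lemma 6, after replacing $s$ by a power of $s$, both maps extend analytically to $s=0$ over an open dense semialgebraic subset of $A$. On each of its finitely many components, consider the first Taylor coefficient of $r$ in $s$ that is not identically zero, and discard its zero set. Over what remains, $r\ge s^N$ locally uniformly for small $s$, with a single $N$. The discarded part of $p(A)$ is semialgebraic and has lower dimension. Induction on the dimension gives the required cover.

Now fix $\beta\in(1-\frac1{2N},1)$, assume (2), and suppose that $(\star)$ fails along $\phi$. Take $P$, $S$, $\delta>0$ and the gap lengths $g_i$ as in the proof of Theorem 2. Let $u(t)\in D$ be the projection of $\phi(t)$ for $t\in P$, interpolated affinely across the gaps. Put $\bar\phi:=X(u,0)$.

On the $i$th gap, $\bar\phi$ has the same endpoints as $\phi$ and a uniformly bounded second derivative. Its velocity is therefore within $Kg_i$ of the mean of $\dot\phi$. As in (6), we get $|\dot{\bar\phi}|_{F(\bar\phi)}\le Kg_i$ there.

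Remove the gaps longer than $s$, of which there are at most $K/s$. On the remaining intervals, $\psi:=X(u,s^2)$ and its velocity are within $Ks^2$ of $\bar\phi$ and its velocity. Hence $|\dot\psi|_{F(\psi)}\le Ks$. Apply Lemma 3 with $\rho=s^{2N}$ on each interval, and add the endpoint errors, each at most $Ks^{2\beta}$. This gives

$$\delta\le K\big(s^{2\beta-1}+s^{1-2N(1-\beta)}\big).$$

Both exponents are positive, so letting $s\to0$ gives a contradiction.

*Proof of item 2.* After permuting coordinates, $R$ contains a compact analytic arc $p(t)$ with $p_1(t)=t$. Let $f$ be a smooth extension of $x\mapsto\dot p(x_1)$. Let $B$ be smooth, equal to $x_1$ near the arc, and equal to $0$ on $\operatorname{cl}(\operatorname{int}C)$. Then (2) holds, while $B$ increases along the solution $p$. ∎

## 6 Conclusion

The interior proximal inequality characterizes nonincrease on large classes of constraint sets, with no hypothesis on the directions of the dynamics at the boundary. Conditions (4) and (5) give the exact regularity needed for epigraphs and for unions of convex bodies in dimension at least three. For semialgebraic sets and continuous functions, the only obstruction is an arc of boundary points that are not epi-Lipschitz. We have not determined whether (4) and (5) can be relaxed in the plane, nor the best exponent in Theorem 4 for a given set.

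## A Supporting Results

The first lemma is a form of the classical category argument [11].

**Lemma 4.** *Let $h$ be continuous on a compact interval covered by countably many closed sets $A_j$. If $h$ is not nonincreasing, some $A_j$ contains a compact set $P$, with $a=\min P<b=\max P$, such that $h(a)<h(b)$ and $h$ is nonincreasing on each component of $[a,b]\setminus P$.*

*Proof.* Let $Z$ be the closed set of times having no relative neighborhood on which $h$ is nonincreasing. The function $h$ is nonincreasing on the closure of every interval disjoint from $Z$. In particular, $Z\neq\emptyset$. By Baire's theorem, $\emptyset\ne Z\cap J\subset A_j$ for some $j$ and some relatively open interval $J$. There are $s<t$ in $J$ with $h(s)<h(t)$. The set $P:=Z\cap[s,t]$ is then nonempty, and $h(a)\le h(s)<h(t)\le h(b)$. ∎

The next lemma is Rockafellar's characterization of epi-Lipschitz sets [12]; see also [13, Exercise 9.42].

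**Lemma 5.** *For a closed set $C$, let $\mathcal N:=\{(x,\xi):x\in C,\ \xi\in N_C^P(x),\ |\xi|=1\}$ and $\Lambda(x):=\{\eta:(x,\eta)\in\operatorname{cl}\mathcal N\}$. Then $\Sigma(C)=\{x\in\partial C:0\in\operatorname{co}\Lambda(x)\}$.*

We use semialgebraic choice and analytic cell decomposition in their standard forms [14, 15]. We also use the semialgebraic case of Puiseux's theorem with parameters [16].

**Lemma 6.** *Let $A\subset\mathbb R^d$ be open and semialgebraic, and let $g:A\times(0,1)\to\mathbb R^m$ be bounded and semialgebraic. There exist an integer $N\ge1$ and an open dense semialgebraic set $A'\subset A$ such that, for each $a\in A'$, the map $(u,s)\mapsto g(u,s^N)$, $s>0$, agrees near $(a,0)$ with an analytic map.*
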